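# A Short Proof of Universal Approximation for Continuous-Time Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous-time Fourier neural operator (CTFNO) of Park et al. (2023) maps an input function to a whole trajectory. Its main theoretical guarantee is universal approximation, uniformly in time and in Sobolev norms. The usual proofs of such results construct encoding, processing and decoding networks, then estimate the error of their composition. This work gives a proof with no composition. One mixed derivative of a single neuron, taken in its parameters, produces the products needed for the Stone–Weierstrass theorem. No approximation theorem for neural networks or neural operators is invoked. The argument treats all real orders $s,s'\ge0$ together and shows that one Fourier layer is enough.

## 1. Introduction

Solution operators of evolution equations are a natural target for learning. The Fourier neural operator (FNO; Li et al., 2021) represents such maps by convolutions and pointwise activations. Park et al. (2023) let its weights depend on time, so that the model can be evaluated at any instant. Their universality theorem states that the resulting CTFNOs approximate every continuous operator $H^s\to C([0,T];H^{s'})$ on compact sets.

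The statement is simple, but its proof rests on a good deal of machinery. From Kovachki et al. (2021) it imports a spectral discretization of the target and three subnetworks, which emulate the Fourier transform, the discretized operator and the inverse transform. It adds a partition of the time interval and the theorem of Cybenko (1989), and then propagates the errors through the composition. The later approach of Lanthaler et al. (2023) to time-independent operators avoids the Fourier transforms. It still builds an encoder and a decoder from finite-dimensional universality.

In this work, we study the closed linear span of single neurons instead. A differentiation formula shows that this span contains certain products, and the cosine subtraction formula shows that the products span a dense subspace. For smooth activations these two short lemmas are the whole proof, and the only outside results are the theorems of Dini and Stone–Weierstrass. Averaging over one bias parameter handles activations of finite smoothness.

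## 2. Background

**Continuous-time FNO.** We use the architecture for which Park et al. (2023, Appendix A.2) state their formal theorem. The domain is $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. The spatial Fourier transform $\mathcal F$ is normalized so that $\mathcal F(\kappa*v)=\mathcal F\kappa\cdot\mathcal Fv$.

**Definition 2.1 (CTFNO).** A CTFNO of depth $L$ and width $d_v$ is a map $\mathcal N=\mathcal Q\circ\mathcal L_L\circ\dots\circ\mathcal L_1\circ\mathcal P$. Here $\mathcal P(a)(t,x)=Pa(x)$ and $\mathcal Q(v)(t,x)=Qv(t,x)$, with $P\in\mathbb R^{d_v\times d_a}$ and $Q\in\mathbb R^{d_u\times d_v}$, and

$$
\mathcal L_\ell(v)(t,x)=\sigma\Big(W_\ell\psi_{w,\ell}(t)v(t,x)+\psi_{b,\ell}(t)\odot b_\ell(x)+\mathcal F^{-1}\big(\varphi_\ell(t,\xi)R_\ell(\xi)\,\mathcal Fv(t,\xi)\big)(x)\Big).
\tag{1}
$$

The weights $W_\ell$ and $R_\ell(\xi)$ are $d_v\times d_v$ matrices, and the bias $b_\ell$ is $\mathbb R^{d_v}$-valued. The modulations $\psi_{w,\ell}$ (diagonal matrices), $\psi_{b,\ell}$ (vectors) and $\varphi_\ell$ (scalars) are continuous in $t$. The activation $\sigma$ and the product $\odot$ act componentwise.

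**Activation functions.** Park et al. do not state a hypothesis on $\sigma$, although one is needed (Remark B.2). A customary assumption for Sobolev-valued outputs is that $\sigma$ is $C^\infty$, globally Lipschitz and not a polynomial (Lanthaler et al., 2023; Yao et al., 2025). We require less:

$$
\sigma\text{ is not a polynomial, and }\sigma\in C^m(\mathbb R)\text{ for some integer }m\ge s'.
\tag{2}
$$

For $s'=0$ this admits every continuous non-polynomial function. For every $s'$ it admits $\tanh$, the logistic function and GeLU, the activation used in the Fourier layers of Park et al. Appendix B covers ReLU and similar activations for every $s'$.

## 3. Universality of a Single Layer

### 3.1 Neurons

When $L=1$, $W_1=0$ and $\varphi_1\equiv1$, each output component is a linear combination of neurons

$$
\sigma\big(z(a,x)+\psi(t)b(x)\big),
$$

where $z$ is a convolution of the input $a$. Such a neuron differs from a classical one in two ways.

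First, time and space enter its bias as a product, so one cannot feed in a linear combination of $t$ and spatial features. We perturb the two factors separately and use the bias $(1+\alpha q(t))(\theta+\beta p(x))$. The mixed derivative in $\alpha$ and $\beta$ then extracts $q(t)p(x)$.

Second, a convolution delivers a Fourier coefficient of $a$ only together with its oscillation in $x$. Multiplying by trigonometric polynomials removes the oscillation, and the factor $p(x)$ supplies these multipliers.

### 3.2 Universal Approximation

These two observations give the following result. Appendix A contains the precise statement and the complete proof.

**Theorem 3.1 (Informal).** *CTFNOs with one Fourier layer approximate every continuous time-dependent operator, uniformly in time and on compact sets of inputs. Only the bias needs to depend on time.*

## 4. Related Work

**Universality of neural operators.** The subject goes back to Chen & Chen (1995). Kovachki et al. (2021) proved universality of FNOs by emulating Fourier transforms, with a separate reduction from $H^{s'}$ to $L^2$. Park et al. (2023) adapted that construction to continuous time and wrote out its error estimate in $L^2$.

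The simplest general approach that we know is the averaging neural operator of Lanthaler et al. (2023); see also Kovachki et al. (2024). It has one hidden operator layer, but its lifting and projection are themselves neural networks. Its Sobolev theorem concerns integer orders and inputs bounded in $L^\infty$. The proof mollifies the inputs, approximates functionals by an encoder and approximates output functions by a decoder. None of these steps occurs here.

**Shallow operators.** Yarotsky (2018) proved that one nonlocal convolutional layer is universal for equivariant maps on a finite periodic grid. He et al. (2024) obtained one-layer universality when the weights may be arbitrary bounded linear operators.

The closest result on depth is due to Choi et al. (2026, Lemma 4.4 and Theorem 4.6). On the circle, they show that one Fourier layer with a position-dependent bias approximates a DeepONet with finitely many Fourier coefficients as input. They combine this with finite-dimensional universality to approximate families of operators on $H_0^{-1/2}$. There is no time variable in their setting. We claim no priority for depth one in the time-independent case, nor for the elementary identity (5).

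**Sources of the method.** Differentiating an activation in its weights to obtain monomials, and mollifying it through its bias, are the techniques of Leshno et al. (1993); see also Pinkus (1999). Applying Stone–Weierstrass directly on a compact set of input functions is also classical, as in Boyd & Chua (1985). What we add is identity (4), which makes these techniques work with the product bias of a CTFNO, and the resulting direct proof in the norm of the theorem.

## 5. Conclusion & Limitations

We derived the universality of CTFNO from one derivative formula and one trigonometric identity. The resulting network has a single layer, linear lifting and projection, and finitely many Fourier modes.

Like the original theorem, the result gives no bound on the width or the weights. It also needs some smoothness of $\sigma$ when $s'>0$. The arXiv version of Kovachki et al. (2021, Assumption 2.4) takes $\sigma$ to be non-polynomial, Lipschitz and $C^3$ by default. For that class, our results cover all $s'\le3$. They cover larger $s'$ whenever $\sigma$ is $C^{\lceil s'\rceil}$ and nonconstant on some interval. We make no claim for activations that lack this smoothness on every such interval, a case that the $L^2$ estimates of Park et al. do not reach either.

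## A. Universal Approximation

### A.1 Mathematical Notation

| Symbol or term | Description |
|---|---|
| $K$ | a compact subset of $H^s=H^s(\mathbb T^d;\mathbb R^{d_a})$ |
| $X$ | the compact metric space $K\times[0,T]$ |
| $E$ | $C(X;H^{s'}(\mathbb T^d;\mathbb R))$, with the supremum norm |
| $\mathcal T$ | the real trigonometric polynomials on $\mathbb T^d$ |
| $P_N$ | the Fourier projection onto frequencies $\lvert\xi\rvert_\infty\le N$ |
| $Z$ | the linear space of functions $z(a,x)=\sum_{j=1}^{d_a}(k_j*a_j)(x)$ with $k_j\in\mathcal T$ |
| neuron | $\sigma(z(a,x)+\psi(t)b(x))$, with $z\in Z$, $\psi\in\mathbb R[t]$, $b\in\mathcal T$ |
| monomial of degree $n\ge0$ | $q(t)p(x)z_1(a,x)\cdots z_n(a,x)$, with $q\in\mathbb R[t]$, $p\in\mathcal T$, $z_i\in Z$ |
| $S$ | the closed linear span of the neurons in $E$ |

Sobolev norms are defined by the Fourier weights $(1+|\xi|^2)^{s/2}$.

Derivatives in $x$ of $k_j*a_j$ fall on $k_j$, and $H^s$ embeds in $L^2$. Hence all $x$-derivatives of any $z\in Z$ are jointly continuous in $(a,x)$. Under (2), the $x$-derivatives of a neuron up to order $m$ are therefore continuous on $H^s\times[0,T]\times\mathbb T^d$. Since $[0,T]\times\mathbb T^d$ is compact and $C^m(\mathbb T^d)$ embeds in $H^{s'}$, **every neuron is a continuous map from all of $H^s$ to $C([0,T];H^{s'})$**. The same holds for monomials. In particular, both restrict to elements of $E$.

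### A.2 Proof of universal approximation

We use two classical facts about a compact metric space $X$.

- **Dini.** A sequence of continuous functions on $X$ that decreases pointwise to zero converges uniformly.
- **Stone–Weierstrass.** A subalgebra of $C(X;\mathbb R)$ that contains the constants and separates points is dense.

The formal version of Theorem 3.1 is Theorem A.2 of Park et al. (2023), with the additional conclusion that the depth is one.

**Theorem A.1 (Universal approximation with one layer).** *Let $s,s'\ge0$ and let $\sigma$ satisfy (2). Let*

$$
\mathcal G:H^s(\mathbb T^d;\mathbb R^{d_a})\to C\big([0,T];H^{s'}(\mathbb T^d;\mathbb R^{d_u})\big)
$$

*be continuous, let $K\subset H^s$ be compact, and let $\epsilon>0$. There is a CTFNO $\mathcal N$ of depth one, continuous between the same spaces, such that*

$$
\sup_{a\in K}\ \max_{0\le t\le T}\ \|\mathcal G(a)(t)-\mathcal N(a)(t)\|_{H^{s'}}<\epsilon .
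$$

This subsection gives the complete proof for $\sigma\in C^\infty$. Section A.3 makes the adjustment for $\sigma\in C^m$. The first of the two lemmas passes from neurons to monomials.

**Lemma A.2.** *If $\sigma\in C^\infty(\mathbb R)$ is not a polynomial, then every monomial belongs to $S$.*

*Proof.* Fix a monomial $qpz_1\cdots z_n$ and $\theta\in\mathbb R$. For each $\omega=(\lambda_1,\dots,\lambda_n,\alpha,\beta)\in\mathbb R^{n+2}$, the function

$$
F_\omega=\sigma\big(\lambda_1z_1+\dots+\lambda_nz_n+(1+\alpha q)(\theta+\beta p)\big)
\tag{3}
$$

is a neuron. All its derivatives in $(\omega,x)$ are jointly continuous in $(\omega,a,t,x)$, hence uniformly continuous for bounded $\omega$ and $(a,t)\in X$. By the mean value theorem, difference quotients in $\omega$ of $F_\omega$, or of any of its $\omega$-derivatives, converge uniformly on $X\times\mathbb T^d$ together with their $x$-derivatives. They therefore converge in $E$. As $S$ is a closed subspace, induction shows that it contains every $\omega$-derivative of $F_\omega$.

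Differentiate once in each of $\lambda_1,\dots,\lambda_n,\beta$ and set these variables to zero. The result is

$$
(1+\alpha q)\,\sigma^{(n+1)}\big((1+\alpha q)\theta\big)\,pz_1\cdots z_n .
$$

One more derivative, in $\alpha$, gives

$$
\partial_\alpha\partial_\beta\partial_{\lambda_1}\cdots\partial_{\lambda_n}F_\omega\Big|_{\omega=0}=c_n(\theta)\,qpz_1\cdots z_n,
\qquad c_n(\theta)=\big(\theta\,\sigma^{(n+1)}(\theta)\big)'.
\tag{4}
$$

If $c_n$ vanished identically, then $\theta\sigma^{(n+1)}(\theta)$ would be constant, and evaluating at $\theta=0$ shows that the constant would be zero. This would make $\sigma$ a polynomial. So we may choose $\theta$ with $c_n(\theta)\ne0$ and divide by $c_n(\theta)$. ∎

The second lemma does not involve the activation.

**Lemma A.3.** *The monomials span a dense subspace of $E$.*

*Proof.* Let $f\in E$. The continuous functions $(a,t)\mapsto\|f(a,t)-P_Nf(a,t)\|_{H^{s'}}$ decrease to zero, so $P_Nf\to f$ in $E$ by Dini's theorem. Each $P_Nf$ is a finite sum of products $h(a,t)p(x)$ with $h\in C(X;\mathbb R)$ and $p\in\mathcal T$. It suffices to approximate one such product.

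Consider the real Fourier coefficients

$$
\mu(a)=\int_{\mathbb T^d}a_j(y)\cos(\xi\cdot y+\gamma)\,dy,
\qquad 1\le j\le d_a,\quad \xi\in\mathbb Z^d,\quad \gamma\in\{0,\pi/2\}.
$$

They are continuous, and together with $t$ they separate the points of $X$. Since $\|hp\|_E=\|h\|_\infty\|p\|_{H^{s'}}$, Stone–Weierstrass lets us assume that $h$ is a polynomial in $t$ and finitely many $\mu$.

For every $x$, the cosine subtraction formula gives

$$
\begin{aligned}
\mu(a)={}&\cos(\xi\cdot x+\gamma)\int_{\mathbb T^d}\cos\big(\xi\cdot(x-y)\big)a_j(y)\,dy\\
&+\sin(\xi\cdot x+\gamma)\int_{\mathbb T^d}\sin\big(\xi\cdot(x-y)\big)a_j(y)\,dy .
\end{aligned}
\tag{5}
$$

Both integrals belong to $Z$, so $\mu$ is a sum of two monomials of degree one. Products of monomials are monomials. Hence $hp$ is a finite sum of monomials. ∎

It remains to read a linear combination of neurons as a network.

*Proof of Theorem A.1 for smooth $\sigma$.* The two lemmas give $S=E$. Each of the $d_u$ components of $(a,t)\mapsto\mathcal G(a)(t)$ belongs to $E$, so it lies within $\epsilon/d_u$ of a finite linear combination of neurons. List all the neurons used as

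$$
v_i=\sigma\Big(\sum_{j=1}^{d_a}k_{ij}*a_j+\psi_i(t)b_i(x)\Big),\qquad i=1,\dots,d_v,
$$

adding unused ones so that $d_v\ge\max(d_a,d_u)$. Let $Q$ be the matrix of coefficients.

Put $Pa=(a,0)$. Let $\kappa$ be the $d_v\times d_v$ matrix obtained from $(k_{ij})$ by appending zero columns. In (1), choose

$$
W_1=0,\qquad \varphi_1\equiv1,\qquad R_1=\mathcal F\kappa,\qquad \psi_{b,1}=(\psi_i)_i,
$$

and take $(b_i)_i$ as the spatial bias. Then $\mathcal N(a)=Q(v_1,\dots,v_{d_v})^\top$ is a CTFNO of depth one with error less than $\epsilon$. It is continuous on all of $H^s$ because each neuron is. ∎

### A.3 Activations of finite smoothness

*Proof of Theorem A.1 for $\sigma\in C^m$.* Only the equality $S=E$ needs a new argument. We average (3) over $\theta$ and read $c_n$ as a distribution.

For $\rho\in C_c^\infty(\mathbb R)$, $y\in\mathbb R$ and $r>0$, set

$$
\Phi(y,r)=\int\sigma(y+r\theta)\rho(\theta)\,d\theta=\frac1r\int\sigma(u)\,\rho\Big(\frac{u-y}{r}\Big)\,du .
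$$

The last expression shows that $\Phi$ is $C^\infty$. On the open set of parameters where $|\alpha|\max_{[0,T]}|q|<1$, we have

$$
\int F_\omega\,\rho(\theta)\,d\theta=\Phi\Big(\sum_i\lambda_iz_i+\beta(1+\alpha q)p,\ 1+\alpha q\Big).
$$

This function lies in $S$, because the Riemann sums of the integral converge uniformly on $X\times\mathbb T^d$ together with their $x$-derivatives up to order $m$. The difference-quotient argument of Lemma A.2 applies to it. It yields (4) with $c_n(\theta)$ replaced by

$$
\partial_r\big(r\,\partial_y^{n+1}\Phi(0,r)\big)\Big|_{r=1}
=(-1)^n\int\sigma(u)\,\big(u\rho'(u)\big)^{(n+1)}\,du=\langle c_n,\rho\rangle .
$$

Thus $S$ contains all monomials of degree $n$ whenever the distribution $c_n$ is nonzero.

By the Leibniz rule, $c_n=(\theta\sigma'-n\sigma)^{(n+1)}$. So $c_n=0$ forces $\theta\sigma'-n\sigma$ to be a polynomial. This can happen for at most one $n$, since otherwise subtraction would make $\sigma$ a polynomial. Moreover $c_0\ne0$. Indeed, $c_0=0$ gives $\sigma=C\log|\theta|+C_\pm$ on the two half-lines, and continuity at zero then makes $\sigma$ constant.

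Choose an odd positive integer $\nu$ larger than the exceptional index, if there is one. Then $S$ contains every monomial whose degree is a multiple of $\nu$, including degree zero. As $\nu$ is odd, the functions $t$ and $\mu^\nu$ still separate the points of $X$. The proof of Lemma A.3, run with $\mu^\nu$ in place of $\mu$, produces only monomials of these degrees. Hence $S=E$. ∎

**Remark A.4.** The kernel $R_1$ has finite support, so frequency truncation is respected. Also, a neuron depends continuously on $\psi\in C([0,T])$ as an element of $E$. The polynomial modulation can therefore be replaced by any family of time-embedding networks that is dense in $C([0,T];\mathbb R^{d_v})$.

## B. Further Results

This appendix is not needed for Theorem A.1. It shows that activations such as ReLU, leaky ReLU and ELU also work for every $s'$, at the cost of two more layers.

**Proposition B.1.** *Let $\sigma$ be globally Lipschitz and not a polynomial. Suppose that $\sigma$ is $C^m$, with $m\ge\max(s',1)$, on an open interval $J$ containing a point $\theta$ with $\sigma'(\theta)\ne0$. Then the conclusion of Theorem A.1 holds with depth three.*

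*Proof.* Write $g(a,t)=\mathcal G(a)(t)$, and let $\|\cdot\|$ be the norm of $C(X;H^{s'}(\mathbb T^d;\mathbb R^{d_u}))$. By Dini's theorem, $\|g-P_Ng\|<\epsilon$ for some $N$. The map $P_N:L^2\to C^m$ is bounded. So Theorem A.1, used at output order zero, gives a depth-one network $\mathcal N_1$ with $\|g-P_N\mathcal N_1\|<\epsilon$.

We next make this approximation bounded on all inputs. Since $\sigma$ is continuous and not affine, $\tau=\sigma(\cdot+c)-\sigma$ is nonconstant for some $c$. It is bounded and Lipschitz, so it has a nonzero derivative at some $y_0$. The functions

$$
\chi_h(y)=\frac{\tau(y_0+hy)-\tau(y_0)}{h\,\tau'(y_0)}
$$

are each bounded and Lipschitz, and they tend to $y$ locally uniformly as $h\to0$. Since $\mathcal N_1$ is bounded on $X\times\mathbb T^d$, we can fix $h$ so that $u=P_N\chi_h(\mathcal N_1)$ satisfies $\|g-u\|<\epsilon$. The map $u:H^s\times[0,T]\to C^m$ is continuous and bounded.

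For small $\eta>0$, the components of $\theta+\eta u$ thus stay in a compact subinterval of $J$ for all inputs. Hence

$$
\mathcal N=\frac{\sigma(\theta+\eta u)-\sigma(\theta)}{\eta\,\sigma'(\theta)}
$$

is continuous from $H^s$ to $C([0,T];H^{s'})$. As $\eta\to0$, the scalar function applied here to $u$ tends to the identity in $C^m$ on bounded intervals. So $\|g-\mathcal N\|<\epsilon$ for small $\eta$.

Finally, $\mathcal N$ is a CTFNO of depth three. Its first layer is that of $\mathcal N_1$. Its second computes $\sigma(y_0+c+h\mathcal N_1)$ and $\sigma(y_0+h\mathcal N_1)$, using $W_2$ and a constant bias. Its third computes $\sigma(\theta+\eta u)$ and one nonzero constant channel, using $R_3$ and a constant bias. The modulations in the last two layers are the identity, and unused channels equalize the widths. ∎

**Remark B.2 (Smoothness cannot simply be dropped).** Let $\sigma$ be the Cantor function, extended by constants to $\mathbb R$. It is continuous and sigmoidal. Take $d=1$, $s'=2$, $K=\{0\}$ and $\mathcal G(a)(t,x)=\cos x$.

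If $u$ is continuous, then on any interval $u$ is either constant or takes a value near which $\sigma$ is constant. So $\sigma\circ u$ is locally constant on a dense open set. The same is then true of $\mathcal N(0)(t)$ for a CTFNO of any depth with continuous biases and finitely many modes. If this output lies in $H^2(\mathbb T)\subset C^1(\mathbb T)$, it is constant. Such networks therefore cannot approximate $\mathcal G$.
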